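# On two problems of Erdős and Rényi for large alphabets

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Someone writes down a sequence $x=(x_1,\dots,x_n)$ of digits taken from $0,1,\dots,q-1$, and we have to find it. We hand in a list of testing sequences of the same kind, all at once, and learn in how many places each of them agrees with $x$. Let $B(n,q)$ be the length of the shortest list which determines every $x$. For instance $B(2,3)\le 3$, because the nine columns of the following table are different.

| test \ $x$ | 00 | 01 | 02 | 10 | 11 | 12 | 20 | 21 | 22 |
|---|---|---|---|---|---|---|---|---|---|
| 00 | 2 | 1 | 1 | 1 | 0 | 0 | 1 | 0 | 0 |
| 01 | 1 | 2 | 1 | 0 | 1 | 0 | 0 | 1 | 0 |
| 12 | 0 | 0 | 1 | 1 | 1 | 2 | 0 | 0 | 1 |

Let $A(n,q)$ be defined in the same way, except that only agreements in a non-zero digit are counted. This is a weighing problem. There are $n$ piles of $q-1$ coins, each pile contains at most one false coin, and a weighing uses at most one coin from each pile. For $q=2$ it is the problem of finding all the false ones among $n$ coins.

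All logarithms below have base 2, and $F$ stands for either $A$ or $B$. Erdős and Rényi [6] treated $q=2$ and proved

$$(2-o(1))\frac{n}{\log n}\le F(n,2)\le(\log 9+o(1))\frac{n}{\log n}.\tag{1.1}$$

Lindström [11], [12] and Cantor and Mills [2] showed that 2 is the right constant. The lower-order terms of the lower bound were recently sharpened by Cohen [4].

For larger $q$ the second problem is known as static Mastermind. When $q=o(n)$, the usual entropy argument gives

$$F(n,q)\ge(2-o(1))\frac{n\log q}{\log (n/q)}.\tag{1.2}$$

Chvátal [3], who like Erdős and Rényi chose the tests at random, proved that

$$B(n,q)\le(2+\varepsilon)\,n\,\frac{1+2\log q}{\log (n/q)}\qquad(q<n^{1-\varepsilon},\ n\ge n_0(\varepsilon)).\tag{1.3}$$

For large $q$ these bounds differ by a factor 2. Doerr, Doerr, Spöhel and Thomas [5] found the order of magnitude of $B(n,q)$ for all $q\le n$. Jiang and Polyanskii [8] extended Lindström's construction and showed that (1.2) is sharp for $B(n,q)$ when $q$ is fixed. That method loses a multiple of $\log q$ bits in each test, so it gives the constant 2 only while $q=n^{o(1)}$. As far as I know, the constant has not been determined for $q=\lfloor n^\alpha\rfloor$ with any $0<\alpha<1$.

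We shall show that (1.2) is sharp throughout Chvátal's range, and somewhat beyond it. In § 4 (Theorem 1) we prove that, for $n\ge4$ and $2\le q\le n$,

$$\frac{n\log q}{F(n,q)}\ge\frac12\log\frac nq-C\left(\sqrt{\log q\,\log\log n}+\log\log n\right),\tag{1.4}$$

where $C$ is an absolute constant. It follows in § 5 (Theorem 3) that

$$F(n,q)=(2+o(1))\frac{n\log q}{\log(n/q)}\tag{1.5}$$

whenever $n\to\infty$ and $q=q(n)\ge2$ satisfies

$$\frac{\log(n/q)}{\sqrt{\log n\,\log\log n}}\to\infty.\tag{1.6}$$

In particular, for $0<\alpha<1$,

$$\lim_{n\to\infty}\frac{F(n,\lfloor n^\alpha\rfloor)}{n}=\frac{2\alpha}{1-\alpha},\tag{1.7}$$

whereas (1.3) gives the upper bound $4\alpha/(1-\alpha)$. Our tests are fixed in advance and determine every sequence. They can be constructed, and the sequence recovered, in polynomial time. In § 6 (Theorem 4) we show that, under (1.6), nothing is gained asymptotically by asking only for a fixed proportion of the sequences to be determined.

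The advance over (1.1) and its successors is that the sharp constant holds uniformly in the size of the alphabet. For fixed $q$, and in particular for $q=2$, we obtain nothing new. The constant remains open when $q=o(n)$ but (1.6) fails.

The second problem also has a geometric form. Join two sequences when they differ in exactly one place. Then $B(n,q)$ is the metric dimension of the resulting Hamming graph, that is, the least number of vertices whose distances from an arbitrary vertex identify it.

The proof has two parts. The first (§ 2) is Lindström's inclusion–exclusion construction, in essentially the form used in [8], applied to vectors instead of numbers. The second (§ 3) supplies the vectors. It uses the multiplicity codes of Kopparty, Saraf and Yekhanin [10], with parameters like those of Kopparty, Meir, Ron-Zewi and Saraf [9]. In these codes one symbol can be computed from many nearly disjoint sets of other symbols. The new step is to let each digit use a different one of these sets, so that few digits compete for the same test.

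## § 2. Reduction to a problem on integer vectors

By a *system with $N$ rows, $t$ places and load at most $Q$* we mean a family of vectors

$$v_i(c)\in\mathbb Z^N\qquad(1\le i\le t,\ 0\le c<q)$$

such that the $q^t$ sums $v_1(x_1)+\dots+v_t(x_t)$ are all different, and

$$\sum_{c=0}^{q-1}|v_i(c)_g|\le Q\qquad(1\le i\le t,\ 1\le g\le N).\tag{2.1}$$

It is an *$A$-system* if $v_i(0)=0$ for every $i$. It is a *$B$-system* if $\sum_c v_i(c)=0$ for every $i$. The empty family, with $t=0$, counts as both.

We identify a non-negative integer $a$ with the set of positions of the ones in its binary expansion, and write $|a|$ for the size of this set. Thus $u\subseteq a$ implies $u\le a$.

**Lemma 1.** *Suppose that for each $a=1,\dots,s-1$ there is an $F$-system with $N$ rows, $t_a$ places and load at most $2^{|a|-1}$. If $\sum_a t_a\ge n$, then $F(n,q)\le Ns$.*

**Proof.** We may assume $\sum_a t_a=n$, since the unknown sequence can be padded with zeros, whose contribution to each answer is known. Divide the places into blocks, the block $a$ consisting of the $t_a$ places of the $a$-th system. The tests will be indexed by the pairs $(u,g)$ with $0\le u<s$ and $1\le g\le N$. We write $e_i(u,g)$ for the digit which the test $(u,g)$ has in the place $i$.

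Fix $g$ and a place $i$ of the block $a$. Give each subset $u\subseteq a$ the sign $(-1)^{|a\setminus u|}$. Each sign occurs $2^{|a|-1}$ times. For every $c\ne0$ choose $|v_i(c)_g|$ subsets having the sign of $v_i(c)_g$, and put $e_i(u,g)=c$ for them. By (2.1) this can be done without using a subset twice. Put $e_i(u,g)=0$ for the remaining subsets of $a$. For arbitrary $u$ put

$$e_i(u,g)=e_i(u\cap a,g).\tag{2.2}$$

Let $\chi_i(u,g)\in\{0,1\}$ be the contribution of the place $i$ to the answer to the test $(u,g)$. Then

$$\sum_{u\subseteq a}(-1)^{|a\setminus u|}\chi_i(u,g)=v_i(x_i)_g.\tag{2.3}$$

For $x_i\neq0$ this holds by construction. For $x_i=0$ and $F=A$ both sides vanish. For $x_i=0$ and $F=B$ we use that the signs of all subsets of $a$ add up to zero. The left side is therefore $-\sum_{c\ne0}v_i(c)_g=v_i(0)_g$.

Denote the answers by $Y(u,g)$, and for $1\le b<s$ form the vector $Z_b$ with coordinates

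$$Z_b(g)=\sum_{u\subseteq b}(-1)^{|b\setminus u|}\,Y(u,g).$$

A block $a$ with $b\not\subseteq a$ contributes nothing to $Z_b$. Indeed, by (2.2), its terms cancel in pairs when we add or remove a fixed element of $b\setminus a$. So only the block $b$ and blocks $a>b$ contribute. By (2.3) the contribution of the block $b$ is $\sum_i v_i(x_i)$, summed over its places.

If the digits in all blocks $a>b$ are known, we can therefore compute this sum, and it determines the digits in the block $b$. Taking $b=s-1,s-2,\dots,1$ in turn, we find $x$. ∎

## § 3. Construction of the systems

We first collect what we need about multiplicity codes. These facts come from [10]; grids of directions were used for a similar purpose by Asi and Yaakobi [1]. We give the proof for completeness.

**Lemma 2.** *Let $r$ and $\sigma$ be positive integers, let $p\ge\sigma$ be a prime, and put $D=r+1$. There are an integer $N$ and a subspace $\mathcal C\subseteq\mathbb F_p^N$, of dimension $K$, with*

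$$p^D\le N\le(p\sigma)^D,\qquad K\ge N\left(1-\frac Dp-\frac{D^2}{\sigma}\right),\tag{3.1}$$

*and vectors $\rho(j,z)\in\mathbb F_p^N$, for $1\le j\le N$ and $z\in\mathbb F_p^r$, with the following properties.*

(a) *$\langle\rho(j,z),f\rangle=f_j$ for every $f\in\mathcal C$.*

(b) *For given $j$ and $g$ there are at most $\sigma^r$ values of $z$ with $\rho(j,z)_g\ne0$.*

**Proof.** The coordinates are indexed by the pairs $(P,\beta)$, where $P\in\mathbb F_p^D$ and $\beta$ is the exponent vector of a monomial in $D$ variables of total degree $\deg\beta<\sigma$. Their number is

$$N=p^D\binom{\sigma+D-1}{D},$$

which lies between $p^D$ and $(p\sigma)^D$. To a polynomial $f\in\mathbb F_p[X_1,\dots,X_D]$ of total degree less than $\sigma(p-1)$ we assign the vector whose coordinate $(P,\beta)$ is the coefficient of $Y^\beta$ in $f(P+Y)$. Let $\mathcal C$ be the space of these vectors. We say that $f$ *vanishes to order $\sigma$ at $P$* if all its coordinates at $P$ are zero.

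The assignment is injective. By repeated division we can write

$$f=\sum_{\deg\beta<\sigma}h_\beta(X)\prod_{k=1}^D(X_k^p-X_k)^{\beta_k},$$

where each $h_\beta$ has degree less than $p$ in each variable. If $f\ne0$, choose $\gamma$ of least degree with $h_\gamma\ne0$, and then a point $P$ with $h_\gamma(P)\ne0$. The homogeneous part of $f(P+Y)$ of degree $\deg\gamma$ is

$$\sum_{\deg\beta=\deg\gamma}h_\beta(P)(-Y)^\beta,$$

which is not zero. Hence $K=\binom{\sigma(p-1)+D-1}{D}$, and

$$\frac KN=\prod_{k=0}^{D-1}\frac{\sigma(p-1)+k}{p(\sigma+k)}\ge\left(1-\frac1p\right)^D\left(\frac{\sigma}{\sigma+D}\right)^D\ge1-\frac Dp-\frac{D^2}\sigma .$$

For a point $P$ and $z\in\mathbb F_p^r$ put

$$S(P,z)=\bigl\{P+\tau(1,z+u):\ \tau\in\mathbb F_p\setminus\{0\},\ u\in\{0,\dots,\sigma-1\}^r\bigr\}.$$

Suppose that $f$ vanishes to order $\sigma$ at every point of $S(P,z)$. For each $u$, the polynomial $f(P+T(1,z+u))$ in the variable $T$ has $p-1$ zeros of multiplicity at least $\sigma$. Its degree is less than $\sigma(p-1)$, so it is the zero polynomial.

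Let $H_k$ be the homogeneous part of degree $k$ of $f(P+Y)$. We have just shown that $H_k(1,z+u)=0$ for all $u$. For $k<\sigma$ the polynomial $H_k(1,\cdot)$ has degree less than $\sigma$ and vanishes on a grid of side $\sigma$. Hence it is zero, and by homogeneity $H_k=0$. Thus $f$ vanishes to order $\sigma$ at $P$.

It follows that, as a linear form on $\mathcal C$, each coordinate $j=(P,\beta)$ is a linear combination of the coordinates at the points of $S(P,z)$. Let $\rho(j,z)$ be the vector of coefficients of such a combination. Then (a) holds. If $P'\in S(P,z)$, then $P'-P$ determines $\tau$ and $z+u$. So a given point $P'$ belongs to $S(P,z)$ for at most $\sigma^r$ values of $z$, which gives (b). ∎

From now on we write

$$L=\log n,\qquad \ell=\log\log n,\qquad\Delta=\sqrt{\ell\log q}+\ell .$$

All implied constants in this section are absolute.

**Lemma 3.** *There are absolute constants $C_1\ge2$ and $n_0$ with the following property. Let $n\ge n_0$ and $2\le q\le n$. Then there is a positive integer $N\le q\,2^{C_1\Delta}$ such that, for every $Q$ with $1\le Q\le n^2$, there is an $F$-system with $N$ rows, load at most $Q$, and $t$ places, where*

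$$t\log q\ge N(\log Q-C_1\Delta).\tag{3.2}$$

**Proof.** Suppose first that $\log q<9\ell$. Here the classical choice $N=1$ suffices. Put

$$v_i(c)=q^{i-1}c\quad(F=A),\qquad v_i(c)=q^{i-1}(2c-q+1)\quad(F=B).$$

The sums are different because expansions in base $q$ are unique, and the load is at most $q^{t+1}$. We may therefore take $t=\max(0,\lfloor\log Q/\log q\rfloor-1)$. Then $t\log q\ge\log Q-2\log q\ge\log Q-18\Delta$.

Now let $\log q\ge9\ell$.

*Choice of the code.* Put

$$r=\left\lfloor\sqrt{(\log q)/\ell}\right\rfloor,\qquad\xi=q^{1/r},\qquad\sigma=\lceil L^2\rceil .$$

Then $3\le r\le\sqrt L$, $r\ell\le\Delta$ and $3\ell\le\log\xi\le2\Delta$. By a theorem of Ingham [7], the interval $[\xi,\xi+\xi^{2/3}]$ contains a prime whenever $\xi$ is large enough. As $\xi\ge L^3$, we obtain a prime $p$ with $\xi\le p\le\xi(1+1/L)$. This prime is odd and at least $\sigma$, and

$$\log q\le r\log p\le\log q+\frac{2r}L\le\left(1+\frac2L\right)\log q.\tag{3.3}$$

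In particular $q\le p^r\le 2q$ for large $n$.

Apply Lemma 2. We have $\log p=O(\Delta)$ and $D\log\sigma=O(r\ell)=O(\Delta)$. Also $D/p+D^2/\sigma=O(1/L)$. Hence

$$N\le p^r\cdot p\,\sigma^D\le q\,2^{O(\Delta)},\qquad K\ge(1-O(1/L))N .$$

Put $t_0=\lfloor K/r\rfloor$. Since $N\ge p\ge L^3$, we have $rt_0\ge K-r\ge(1-O(1/L))N$. Together with (3.3) this gives

$$t_0\log q\ge(1-O(1/L))\,N\log p.\tag{3.4}$$

*A system whose sums are different modulo $p$.* There are $K$ coordinates on which the vectors of $\mathcal C$ take arbitrary prescribed values. From these select distinct coordinates $j(i,k)$, for $1\le i\le t_0$ and $1\le k\le r$. Choose also distinct vectors $z(0),\dots,z(q-1)\in\mathbb F_p^r$.

Given labels $\lambda(0),\dots,\lambda(q-1)\in\mathbb F_p^r$, define $y_i(c)\in\{0,\dots,p-1\}^N$ by

$$y_i(c)\equiv\sum_{k=1}^r\lambda(c)_k\;\rho\bigl(j(i,k),z(c)\bigr)\pmod p.\tag{3.5}$$

By (b), for given $i$ and $g$ at most $r\sigma^r$ digits $c$ have $y_i(c)_g\neq0$. Therefore

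$$\sum_c y_i(c)_g\le p\,r\,\sigma^r.\tag{3.6}$$

We now choose the labels and define the vectors $v_i(c)$.

- If $F=A$, take distinct $b(0),\dots,b(q-1)\in\mathbb F_p^r$ with $b(0)=0$. Put $\lambda(c)=b(c)$ and $v_i(c)=y_i(c)$. Then $v_i(0)=0$.
- If $F=B$, take distinct $b(0),\dots,b(q-1)\in\mathbb F_p^r$ with sum zero. For this one can use $\lfloor q/2\rfloor$ pairs of opposite non-zero vectors, together with $0$ when $q$ is odd. Put $\lambda(c)=b(0)+\dots+b(c)$ and $v_i(c)=y_i(c)-y_i(c-1)$, where $c-1$ is read modulo $q$. Then $\sum_cv_i(c)=0$, and $\lambda(c)-\lambda(c-1)=b(c)$ for every $c$, including $c=0$.

In both cases (3.6) shows that the load is at most

$$w=2pr\sigma^r=2^{O(\Delta)}.$$

In both cases (a) and (3.5) give, for every $f\in\mathcal C$,

$$\Bigl\langle\sum_{i=1}^{t_0}v_i(x_i),\,f\Bigr\rangle=\sum_{i=1}^{t_0}\sum_{k=1}^rb(x_i)_k\,f_{j(i,k)}\qquad\text{in }\mathbb F_p.$$

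Choose $f$ equal to 1 at one of the coordinates $j(i,k)$ and to 0 at the other selected coordinates. The right side is then $b(x_i)_k$. Thus the residue of $\sum_iv_i(x_i)$ modulo $p$ determines every $b(x_i)$, and so every $x_i$.

*Superposition of copies.* If $Q<w$, the empty system satisfies (3.2), provided $C_1$ is large enough. Otherwise put

$$h=1+\left\lfloor\frac{\log(Q/w)}{\log p}\right\rfloor .$$

Take $h$ copies of the system just constructed, on disjoint sets of places, and multiply them by $1,p,\dots,p^{h-1}$ respectively. The load is at most $p^{h-1}w\le Q$.

The total sum, reduced modulo $p$, determines the digits of the first copy. We subtract their exact contribution, divide by $p$, and repeat. So all the sums are different, and we have an $F$-system with $t=ht_0$ places. By (3.4) and $\log Q\le2L$,

$$t\log q\ge(1-O(1/L))\,N\log(Q/w)\ge N(\log Q-O(\Delta)).\qquad∎$$

## § 4. An upper estimate for $A(n,q)$ and $B(n,q)$

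We need the inequality

$$\sum_{a=0}^{s-1}|a|\ge\frac s2\log s-s.\tag{4.1}$$

To see it, note that the binary digit of value $2^j$ equals 1 in at least $(s-2^j)/2$ of the numbers $0,\dots,s-1$, and sum over $0\le j<\lceil\log s\rceil$.

We may suppose that $n_0$ in Lemma 3 is so large that $\ell\ge4$ for $n\ge n_0$. Let $n\ge n_0$ and $2\le q\le n$, take $N$ from that lemma, and put

$$R=\frac12\log\frac nq-2C_1\Delta .$$

We shall show that

$$\frac{n\log q}{F(n,q)}\ge R-1.\tag{4.2}$$

This is trivial if $R<1$, so let $R\ge1$. Put

$$s_0=\frac{n\log q}{NR},\qquad s=\lceil s_0\rceil .$$

Then $s\le n^2$. Since $R\le L$ and $N\le q\,2^{C_1\Delta}$,

$$\log s_0\ge\log\frac nq-C_1\Delta-\ell.\tag{4.3}$$

For each $a=1,\dots,s-1$ apply Lemma 3 with $Q=2^{|a|-1}$, and let $t_a$ be the number of places obtained. By (3.2), (4.1) and (4.3),

$$\begin{aligned}\log q\sum_at_a&\ge Ns\left(\tfrac12\log s-2-C_1\Delta\right)\\&\ge Ns\left(\tfrac12\log\tfrac nq-\tfrac32C_1\Delta-\tfrac12\ell-2\right)\\&\ge NsR\ \ge\ n\log q .\end{aligned}$$

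In the third step we used $\frac12\ell+2\le\ell\le\frac12C_1\Delta$. Lemma 1 now gives $F(n,q)\le Ns$.

As $R\geq 1$, we have $\log(n/q)\ge4C_1\Delta$, and (4.3) yields $s_0\ge L\ge R$. Hence

$$\frac{n\log q}{Ns}\ge R\,\frac{s_0}{s_0+1}\ge R-1,$$

which is (4.2).

The construction is effective. When $R\ge1$ we have $N\le n$ and $s\le n^2$. In the second case of Lemma 3 we also have $p\le N$. The vectors $\rho(j,z)$, and the vectors $f$ used in decoding, are then found by Gaussian elimination on matrices over $\mathbb F_p$ of order at most $N$. The other steps in Lemmas 1 and 3 take polynomially many operations on integers of polynomial size.

Finally choose $C\ge2C_1+1$ so large that the right side of (4.4) below is negative whenever $4\le n<n_0$. We have obtained the following result.

**Theorem 1.** *There is an absolute constant $C$ such that, for $n\ge4$, $2\le q\le n$ and $F=A$ or $B$,*

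$$\frac{n\log q}{F(n,q)}\ge\frac12\log\frac nq-C\left(\sqrt{\log q\,\log\log n}+\log\log n\right).\tag{4.4}$$

*When the right side is positive, a list of tests achieving this bound can be constructed, and every sequence recovered from its answers, in deterministic time polynomial in $n$.*

## § 5. Lower bounds and the asymptotic formula

The next theorem is the standard entropy bound (compare [5], [6]). It is included so that the proof of Theorem 3 is complete.

**Theorem 2.** *For $2\le q\le n$ and $F=A$ or $B$,*

$$\frac{n\log q}{F(n,q)}\le\frac12\log\frac nq+3.\tag{5.1}$$

**Theorem 3.** *If $q=q(n)\ge2$ satisfies (1.6), then*

$$\lim_{n\to\infty}\frac{A(n,q)\log(n/q)}{n\log q}=\lim_{n\to\infty}\frac{B(n,q)\log(n/q)}{n\log q}=2.\tag{5.2}$$

*For each fixed $\varepsilon>0$ the convergence is uniform in $2\le q\le n^{1-\varepsilon}$.*

**Proof of Theorem 2.** Choose $x$ uniformly at random. Each answer is a sum of at most $n$ independent indicators of mean $1/q$, so its variance is at most $n/q$.

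An integer-valued variable of variance $V$ has entropy at most $\frac12\log\bigl(2\pi e(V+\frac1{12})\bigr)$. This follows by adding an independent uniform variable on $[0,1]$ and comparing with the normal law. Since $n/q\ge1$, each answer has entropy at most $\frac12\log(n/q)+3$.

The answers together determine $x$, whose entropy is $n\log q$. Subadditivity of entropy gives (5.1). ∎

**Proof of Theorem 3.** We have $\Delta\le2\sqrt{\log n\,\log\log n}$. So (4.4) and (5.1) give, uniformly for $2\le q\le n$,

$$\frac{n\log q}{F(n,q)}=\frac12\log\frac nq+O\left(\sqrt{\log n\,\log\log n}\right).$$

Dividing by $\log(n/q)$, we obtain both assertions. ∎

## § 6. Discussion of an easier form of both problems

Erdős and Rényi also considered lists of tests which succeed only with a prescribed probability. We combine this with a second concession. Fix $0<\theta\le1$. Suppose that we are told without charge how often each digit occurs in $x$, and that only $\theta q^n$ of the sequences need be uniquely determined by the information received. Let $F_\theta(n,q)$ be the least number of tests required.

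**Theorem 4.** *For fixed $0<\theta\le1$, for $F=A$ or $B$, and for $q=q(n)\ge2$ satisfying (1.6),*

$$F_\theta(n,q)=(2+o(1))\frac{n\log q}{\log(n/q)}.\tag{6.1}$$

**Proof.** The upper bound follows from Theorem 3. For the lower bound, take a successful list of $m\ge1$ tests, adding one test if the list is empty. Let $Y\in\mathbb Z^m$ be the vector of answers for a uniformly random $x$. By Markov's inequality,

$$\|Y-\mathbb EY\|^2\le\frac{2mn}{\theta q}\tag{6.2}$$

with probability at least $1-\theta/2$. So at least $\frac12\theta q^n$ sequences are uniquely determined and satisfy (6.2).

The unit cubes centred at the integer points satisfying (6.2) lie in a ball of radius $2\sqrt{mn/(\theta q)}$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. The frequencies of the digits take at most $(n+1)^q$ sets of values. Therefore

$$\frac\theta2\,q^n\le(n+1)^q\left(\frac{8\pi e\,n}{\theta q}\right)^{m/2}.$$

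Under (1.6) we have $n/q\to\infty$ and $q\log(n+1)=o(n)$. Taking logarithms gives the lower bound in (6.1). ∎

In the usual game of Mastermind each answer also contains a number of white pegs. This number is determined by the test, the number of agreements, and the frequencies of the digits in $x$. The least number of tests in the static game with white pegs thus lies between $B_1(n,q)$ and $B(n,q)$. Under (1.6) it too is given by (1.5).

## References

[1] H. Asi and E. Yaakobi, Nearly optimal constructions of PIR and batch codes, *IEEE Trans. Inform. Theory* 65 (2019), 947–964.

[2] D. G. Cantor and W. H. Mills, Determination of a subset from certain combinatorial properties, *Canad. J. Math.* 18 (1966), 42–48.

[3] V. Chvátal, Mastermind, *Combinatorica* 3 (1983), 325–329.

[4] S. Cohen, Entropy bounds and exact values for the metric dimension of hypercubes, arXiv:2612.39091 (2026).

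[5] B. Doerr, C. Doerr, R. Spöhel and H. Thomas, Playing Mastermind with many colors, *J. ACM* 63 (2016).

[6] P. Erdős and A. Rényi, On two problems of information theory, *Magyar Tud. Akad. Mat. Kutató Int. Közl.* 8 (1963), 229–243.

[7] A. E. Ingham, On the difference between consecutive primes, *Quart. J. Math.* 8 (1937), 255–266.

[8] Z. Jiang and N. Polyanskii, On the metric dimension of Cartesian powers of a graph, *J. Combin. Theory Ser. A* 165 (2019), 1–14.

[9] S. Kopparty, O. Meir, N. Ron-Zewi and S. Saraf, High-rate locally correctable and locally testable codes with sub-polynomial query complexity, *J. ACM* 64 (2017).

[10] S. Kopparty, S. Saraf and S. Yekhanin, High-rate codes with sublinear-time decoding, *J. ACM* 61 (2014).

[11] B. Lindström, On a combinatory detection problem I, *Magyar Tud. Akad. Mat. Kutató Int. Közl.* 9 (1964), 195–207.

[12] B. Lindström, On a combinatorial problem in number theory, *Canad. Math. Bull.* 8 (1965), 477–490.

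## Summary

An unknown sequence of length $n$ over $q$ digits is to be found from its numbers of agreements with testing sequences chosen in advance. We prove that $(2+o(1))\,n\log q/\log(n/q)$ tests are necessary and sufficient, provided that $\log(n/q)/\sqrt{\log n\,\log\log n}\to\infty$. The same holds for the corresponding weighing problem. For $q=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, this halves Chvátal's upper bound.
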